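# The Grenander estimator at zero: exact conditions, maximal windows and Poisson approximation

Claude

*Autonomous unpublished manuscript*

*Abstract.* We show that the Grenander estimator at zero has a nondegenerate limit law if and only if the distribution function varies regularly at zero with positive index. The rescaled estimator then converges in total variation. Under mild conditions on the rest of the density, its relative error is approximated uniformly on intervals that omit only a slowly growing number of observations. For an arbitrary decreasing density we prove a finite-sample Poisson approximation whose error has the best possible uniform order. The main tool is a distribution-free bound on the gaps between contact points of a concave majorant. We apply the results to fixed and sparse Gaussian mixtures.

## 1. Introduction and Main Results

Consider independent observations $X_1,\dots,X_n$ with a nonincreasing, right-continuous density $f_0$ on $(0,\infty)$, distribution function $F_0$ and quantile function $Q$. The estimator $\hat f_n$ of Grenander (1956) is the slope of the least concave majorant of the empirical distribution function $\mathbb F_n$. We use right derivatives throughout and put $f_0(0)=f_0(0+)\le\infty$.

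For bounded $f_0$, Woodroofe and Sun (1993) proved that $\hat f_n(0)/f_0(0)\to_d 1/U$, with $U$ uniform on $(0,1)$. For smooth bounded densities, Kulikov and Lopuhaä (2006) found the limit laws at the points $cn^{-\alpha}$. Durot, Kulikov and Lopuhaä (2012) obtained a Gumbel law for the supremum error on intervals that exclude shrinking neighbourhoods of the endpoints.

The closest earlier work is that of Balabdaoui, Jankowski, Pavlides, Seregin and Wellner (2011), cited below as BJPSW. They assume that
$$\lim_{x\downarrow0}F_0(\lambda x)/F_0(x)=\lambda^\gamma,\qquad \lambda>0, \tag{1.1}$$
for some $\gamma\in(0,1]$.

To describe their result, let $\mathbb N$ be a standard Poisson process with arrival times $S_1<S_2<\cdots$, and set $S_0=0$. A *mean function* is a continuous, concave, nondecreasing function $\Lambda$ on $[0,\infty)$ with $\Lambda(0)=0$. Write $\hat h_\Lambda$ for the slope of the least concave majorant of $\mathbb N\circ\Lambda$, and $\hat h_\gamma$ when $\Lambda(t)=t^\gamma$. Given $a_n>0$, put
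$$h_n(t)=na_n\hat f_n(a_nt),\qquad \Lambda_n(t)=nF_0(a_nt),$$
$$R_\gamma(t)=\frac{t^{1-\gamma}\hat h_\gamma(t)}{\gamma},\qquad \Delta_n(c)=\sup_{0<x\le c}\Big|\frac{\hat f_n(x)}{f_0(x)}-1\Big|.$$
Theorem 1.1 of BJPSW states that, if (1.1) holds and $nF_0(a_n)\to1$, then for fixed $c$
$$h_n\Rightarrow\hat h_\gamma\ \text{ in }D[0,\infty),\qquad \Delta_n(ca_n)\to_d\sup_{0<t\le c}|R_\gamma(t)-1|. \tag{1.2}$$
The window $(0,ca_n]$ contains only $O_p(1)$ observations. Three questions remain.

- **Q1:** Is (1.1) necessary for limit laws of this kind?
- **Q2:** On how large a window can the relative error be described?
- **Q3:** What replaces (1.2) when (1.1) fails, or when $f_0$ changes with $n$?

Gnedenko (1943) settles the analogue of Q1 for the smallest order statistic $X_{n:1}$. His theorem does not apply to $\hat f_n(0)=\max_k k/(nX_{n:k})$, which involves all the order statistics.

For Q2 we allow any sequence $c_n>0$ with $F_0(c_n)<1$ that satisfies one of the following.

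- **W0:** $c_n\to0$.
- **W1:** $c_n\le x_1$, where $f_0(x_1)>0$ and $f_0$ is continuous at each point of $(0,x_1]$.
- **W2:** $n(1-F_0(c_n))\to\infty$, $f_0$ is continuous on $\{0<F_0<1\}$, and $y\mapsto\log f_0(Q(1-e^{-y}))$ is uniformly continuous on $[1,\infty)$.

For continuous $f_0$, the last requirement holds if $f_0$ has a positive limit at the right end of its support. It also holds if $(1-F_0)|f_0'|/f_0^2$ is bounded near that end, as in Csörgő and Révész (1978). This covers the exponential, half-normal and Pareto densities, and the decreasing beta and gamma densities.

**Theorem 1.1.** *The following are equivalent.*

*(a) Condition (1.1) holds for some $\gamma\in(0,1]$.*

*(b) For some $b_n>0$ and $e_n\in\mathbb R$, the sequence $b_n\hat f_n(0)-e_n$ has a nondegenerate limit law.*

*(c) For each $s\in(0,1)$, $\Delta_n(Q(s/n))$ converges in law to a finite random variable.*

*Suppose that they hold and that $nF_0(a_n)\to1$. Then:*

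*(i) For every $K<\infty$, the law of $h_n$ on $[0,K]$ converges in total variation to that of $\hat h_\gamma$.*

*(ii) Realize the sample as $X_{n:k}=Q(S_k/S_{n+1})$ and put $t_n(x)=(S_{n+1}F_0(x))^{1/\gamma}$. Under W0, W1 or W2,*
$$\sup_{0<x\le c_n}\Big|\frac{\hat f_n(x)}{f_0(x)}-w_n(x)R_\gamma(t_n(x))\Big|\to_p0, \tag{1.3}$$
*where $w_n\equiv1$ if $\gamma<1$, and $w_n(x)=\min\{1,f_0(a_n)/f_0(x)\}$ if $\gamma=1$.*

*(iii) Suppose in addition that $c_n/a_n\to c\in(0,\infty]$. Let $M_\gamma(c)$ be the supremum of $R_\gamma(t)$ over finite $t\in(0,c]$. Then*
$$\sup_{0<x\le c_n}\frac{\hat f_n(x)}{f_0(x)}\to_d M_\gamma(c),\qquad \Delta_n(c_n)\to_d\max\big\{1_{\{f_0(0)=\infty\}},\,M_\gamma(c)-1\big\}.$$

Under W2, the expected number of observations outside the window may tend to infinity arbitrarily slowly. Remark 3.3 shows that (1.3) holds on no larger window.

The answer to Q3 needs no hypothesis on $f_0$ beyond monotonicity. Let $d_K$ be the total variation distance between the laws of two processes restricted to $[0,K]$. Throughout, $C$ and $C'$ denote positive universal constants whose values may change.

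**Theorem 1.2.** *For every nonincreasing density $f_0$ and all $n\ge1$, $a_n>0$ and $K\ge0$:*

*(i)*
$$d_K(h_n,\hat h_{\Lambda_n})\le C\sqrt{\frac{1+\Lambda_n(K)}{n}}.$$
*If $f_0$ is uniform, the reverse inequality holds with $C'$ in place of $C$.*

*(ii) For every mean function $\Lambda\not\equiv0$ and every $T>K$,*
$$d_K(h_n,\hat h_\Lambda)\le H+C\sqrt{\frac{1+\Lambda(K)}{\Lambda(T)}},\qquad\text{where } H^2=\int_0^T\big(\sqrt{\Lambda_n'}-\sqrt{\Lambda'}\big)^2.$$

Total variation approximations for sample extremes are classical; see Reiss (1989). In particular, the observations in $[0,c]$ are within distance $F_0(c)$ of a Poisson process. The estimator on $[0,c]$ also depends on the observations outside $[0,c]$, and part (i) shows that this raises the worst-case error to exactly the order $\sqrt{F_0(c)+1/n}$.

**Corollary 1.3.** *Suppose that (1.1) holds with $\gamma=1$, and let $c_n$ be as in Theorem 1.1(iii). Then $\Delta_n(c_n)\to_d1/U-1$ if $f_0$ is bounded, and $\Delta_n(c_n)\to_d\max\{1,1/U-1\}$ otherwise. In both cases, for $0<\alpha<1$,*
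$$P\big(f_0\ge\alpha\hat f_n\text{ on }(0,c_n]\big)\to1-\alpha.$$

**Corollary 1.4.** *Let $f_0$ depend on $n$. If $\Lambda_n$ converges pointwise to an unbounded mean function $\Lambda$, then $d_K(h_n,\hat h_\Lambda)\to0$ for every $K$.*

**Corollary 1.5.** *Suppose that $f_0(x)=Ax^{\gamma-1}(1+O(x^\rho))$ as $x\downarrow0$, where $A,\rho>0$ and $\gamma\in(0,1]$. Take $a_n=(\gamma/(An))^{1/\gamma}$. Then $d_{c_n/a_n}(h_n,\hat h_\gamma)\to0$ whenever $c_n=o(n^{-1/(\gamma+2\rho)})$.*

The necessity statements in Theorem 1.1 rest on the following distribution-free bounds. The proposition also treats the index $\gamma=0$, for which no affine normalization works.

**Proposition 1.6.** *Let $Z_n=1/(n\hat f_n(0))$. For every $f_0$, $n$ and $z>0$,*
$$1-e^{-nF_0(z)}\le P(Z_n<z)\le nF_0(z). \tag{1.4}$$
*If (1.1) holds with $\gamma=0$, then $nF_0(Z_n)\to_dS_1$.*

**Remark 1.7.** The second assertion in (1.2) needs a correction when $\gamma=1$ and $f_0(0)=\infty$. Here $\hat f_n(x)/f_0(x)\to0$ as $x\downarrow0$, so $\Delta_n(ca_n)\ge1$ always. The limit $1/U-1$ given by (1.2), however, is below one with probability $1/2$. The proof in BJPSW uses uniform convergence of $1/\Lambda_n'$ on $[0,K]$, which fails at zero in this case. Corollary 1.3 gives the correct limit, in particular in the logarithmic case of their Corollary 1.3(iii).

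**Remark 1.8.** Put $Y=\sup_s\mathbb N(s)/s=_d1/U$. The concave majorant of $\mathbb N(t^\gamma)$ is at most $Yt^\gamma$, so $t\hat h_\gamma(t)\le Yt^\gamma$. Also $\hat h_\gamma\ge S_1^{-1/\gamma}$ on $[0,S_1^{1/\gamma})$. Hence
$$\frac1{\gamma S_1}\le M_\gamma(\infty)\le\frac Y\gamma.$$
Thus $M_\gamma(\infty)$ is finite, and $P(M_\gamma(\infty)>b)\sim1/(\gamma b)$ as $b\to\infty$. We do not have a closed form for its law when $\gamma<1$.

Section 2 develops the bound on contact points, which takes the place of the switching relations used by BJPSW. Section 3 contains lower bounds and Section 4 treats mixtures. The remaining proofs are in Appendix A. The classical facts (B1)–(B6) are stated in Appendix B.

## 2. Contact points

A *counting function* is a function $\Psi(t)=\#\{i:t_i\le t\}$ on $[0,\infty)$, where $0<t_1<t_2<\cdots$ is a finite or infinite sequence and $\sup_t\Psi(t)/t<\infty$. Let $\hat\Psi$ be its least concave majorant and $D\Psi$ the right derivative of $\hat\Psi$. Put $\Psi^T=\Psi(\cdot\wedge T)$. We call $t$ a *contact point* of $\Psi$ if $\hat\Psi(t)=\Psi(t)$.

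The majorant is nondecreasing. If a contact point $t>0$ is not a jump point, then $\hat\Psi$ is constant just to the left of $t$. By concavity, $\Psi$ then has no jump after $t$.

**Theorem 2.1.** *(i) Let $\Psi$ count $m\ge1$ independent uniform points in $(0,1)$. For $0\le p<u\le1$,*
$$P(\Psi\text{ has no contact point in }(p,u])\le C\sqrt{\frac{mp+1}{mu}}.$$
*(ii) For $0\le s<t$,*
$$P(\mathbb N\text{ has no contact point in }(s,t])\le C\sqrt{\frac{s+1}{t}}.$$
*In particular, almost surely infinitely many $S_m$ are contact points of $\mathbb N$.*

The first lemma below makes this theorem applicable to every decreasing density. The comparison that opens its proof has been used to show that the uniform law is least favourable for tests of concavity; see Kulikov and Lopuhaä (2008, Proposition 3.1) and the related work of Carolan (2002).

**Lemma 2.2.** *Let $\Lambda$ be a mean function and $0\le K<T$. If $\Psi$ has a contact point in $(\Lambda(K),\Lambda(T)]$, then $D(\Psi\circ\Lambda)=D\big((\Psi\circ\Lambda)^T\big)$ on $[0,K]$.*

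For the second lemma fix $m$. Call $(i,j)$, with $0\le i<j\le m$, a *face* if all the points $(S_l,l)$, $0\le l\le m$, lie on or below the line through $(S_i,i)$ and $(S_j,j)$. The study of faces by permuting increments goes back to Sparre Andersen (1954) and Spitzer (1956); see also Groeneboom and Pyke (1983) and Abramson and Pitman (2011).

**Lemma 2.3.** *Let $s\ge0$ and $L\ge s+1$. The probability that there is a face $(i,j)$ with $S_i\le s$ and $j-i\ge L$ is at most $C\sqrt{(s+1)/L}$.*

**Proof of Lemma 2.2.** Put $G=\Psi\circ\Lambda$, and choose $\tau\in(K,T]$ such that $\Lambda(\tau)$ is a contact point of $\Psi$. The function $\hat\Psi\circ\Lambda$ is a concave majorant of $G$ and equals $G$ at $\tau$. Hence $\hat G(\tau)=G(\tau)$.

We have $\widehat{G^\tau}\le\widehat{G^T}\le\hat G$, with equality at $\tau$. So the left derivative of $\widehat{G^\tau}$ at $\tau$ is at least that of $\hat G$. The function equal to $\widehat{G^\tau}$ on $[0,\tau]$ and to $\hat G$ on $[\tau,\infty)$ is therefore a concave majorant of $G$. By minimality of $\hat G$, the three majorants agree on $[0,\tau]$. Since $K<\tau$, their right derivatives agree on $[0,K]$. $\square$

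**Proof of Lemma 2.3.** For $\theta>0$ and $i\ge0$ define
$$\ell_i(\theta)=P(S_l\le l\theta\text{ for all }l\le i),\qquad r_i(\theta)=P(S_l\ge l\theta\text{ for all }l\le i).$$
We first show that
$$\max\{\ell_i(\theta),r_i(\theta)\}\le e\big(|\theta-1|+2(i+1)^{-1/2}\big). \tag{2.1}$$

Let $\theta\ge1$ and $\xi_l=l\theta-S_l$. By time reversal, $\xi$ is at its running maximum at time $l$ with probability $\ell_l(\theta)$. On that event the next step raises the maximum by an amount with mean $E(\theta-S_1)_+\ge e^{-1}$. Since $\ell_l$ decreases in $l$, Doob's inequality gives
$$e^{-1}(i+1)\ell_i(\theta)\le E\max_{0\le l\le i+1}\xi_l\le(i+1)|\theta-1|+2\sqrt{i+1}.$$
For $\theta<1$ use $\ell_i(\theta)\le\ell_i(1)$. The bound for $r_i$ follows in the same way from the walk $-\xi$, because $E(S_1-\theta)_+\ge e^{-1}$ for $\theta\le1$. This proves (2.1).

Now fix $i<j$ with $k=j-i\ge L$, and let $\theta=(S_j-S_i)/k$. The pair is a face exactly when $S_l-S_i\ge(l-i)\theta$ for all $0\le l\le m$. Given $\theta$, the increments before $i$, between $i$ and $j$, and after $j$ form three independent blocks.

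- The condition on the first block, together with $S_i\le s$, has probability at most $\min\{\ell_i(\theta),P(S_i\le s)\}$.
- The condition on the second block has probability $1/k$, by (B2).
- The condition on the third block has probability $r_{m-j}(\theta)$.

We have $E(\theta-1)^2=1/k$. By (2.1) and the Cauchy–Schwarz inequality,
$$P\big((i,j)\text{ is a face},\ S_i\le s\big)\le\frac{C\alpha_i}{k}\big(k^{-1/2}+(m-i-k+1)^{-1/2}\big).$$
Here $\alpha_i=(i+1)^{-1/2}$ for $i\le2s$, where we used $i+1\le2k$, and $\alpha_i=P(S_i\le i/2)$ for $i>2s$. The latter probabilities decay exponentially in $i$, so $\sum_i\alpha_i\le C\sqrt{s+1}$.

Finally, let $m'=m-i\ge L$. Splitting the sum at $k=m'/2$ gives
$$\sum_{L\le k\le m'}\frac{k^{-1/2}+(m'-k+1)^{-1/2}}k\le2\sum_{k\ge L}k^{-3/2}+\frac4{\sqrt{m'}}\le\frac C{\sqrt L}.$$
Summing over $i$ completes the proof. $\square$

**Proof of Theorem 2.1.** (i) We may assume $mu\ge12(mp+1)$, since otherwise the bound is trivial. Represent the ordered points as $S_k/S_{m+1}$.

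Zero is a contact point, and so is every $t\ge S_m/S_{m+1}$. If $(p,u]$ contains no contact point, the nearest ones on its two sides therefore define a face $(i,j)$. For this face $S_i\le pS_{m+1}$, and $j-i$ is at least the number $N$ of points in $(p,u]$. Chebyshev's inequality gives
$$P(S_{m+1}>3m)\le\frac2m,\qquad P(N<mu/4)\le\frac{16}{mu}.$$
Now apply Lemma 2.3 with $s=3mp$ and $L=mu/4$.

(ii) Let $T\ge t$. Given $\mathbb N(T)=m$, the probability that $\mathbb N^T$ has no contact point in $(s,t]$ is at most $C\{(s+2T/(m+1))/t\}^{1/2}$. This follows from (i) for $m\ge1$ and is trivial for $m=0$. Since $E[T/(\mathbb N(T)+1)]\le1$, Jensen's inequality gives the stated bound for $\mathbb N^T$.

As $T\uparrow\infty$, the majorant of $\mathbb N^T$ increases to that of $\mathbb N$. Hence the contact sets in $(s,t]$ decrease to the contact set of $\mathbb N$ there. They are finite once $T$ exceeds the first arrival after $t$, so their intersection is empty only if one of them is. The bound therefore passes to the limit. The last assertion follows on letting $t\to\infty$. $\square$

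## 3. Some Lower Bounds

We first prove the sharpness claim in Theorem 1.2(i). By rescaling, it is enough to treat the following case.

**Proposition 3.1.** *Let $f_0=1_{(0,1)}$ and $a_n=1$. For all $n\ge1$ and $c\ge0$,*
$$d_c(h_n,\hat h_{\Lambda_n})\ge C'\sqrt{(c\wedge1)+1/n}.$$

**Proof.** As $d_c$ increases with $c$, we may take $c\le1/2$. Both processes have the form $D\Psi$. For $h_n$, the function $\Psi$ counts $n$ uniform points. For $\hat h_{\Lambda_n}$, it counts a Poisson process of rate $n$ on $(0,1)$. The event
$$B=\{\hat\Psi(c)+(1-c)D\Psi(c)<n\}$$
is determined by $D\Psi$ on $[0,c]$. It is impossible in the first model, because a tangent to $\hat\Psi$ passes on or above $(1,n)$. It remains to bound $P(B)$ from below in the Poisson model.

Let $N=\Psi(1)$, let $T_1<\dots<T_N$ be the points, and set $T_0=0$. We work on $\{N<n\}$. Put $V(t)=(\Psi(t)-nt)/(1-t)$ for $0\le t<1$. Then $n-V(t)$ is the slope of the line from $(t,\Psi(t))$ to $(1,n)$.

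Call $k\ge0$ a *record* if $T_k\le c$ and $V(T_k)=\max_{t\le T_k}V(t)$. The function $V$ starts at zero and decreases between jumps. Its jumps in $[0,c]$ are at most $1/(1-c)$. So there are at least $1+(\Psi(c)-nc)_+$ records.

Let $B_k$ be the event that $k$ is a record and $V<V(T_k)$ on $(T_k,1)$. These events are disjoint. On $B_k$, the line through $(T_k,k)$ and $(1,n)$ majorizes $\Psi$, strictly so after $T_k$. Hence $\hat\Psi(T_k)+(1-T_k)D\Psi(T_k)<n$. Since $\hat\Psi(t)+(1-t)D\Psi(t)$ is nonincreasing on $[0,1]$, the event $B$ occurs.

Condition on $N$ and $T_1,\dots,T_k$, and suppose that $k$ is a record. The other $N-k$ points are uniform on $(T_k,1)$. By (B1), the conditional probability of $B_k$ is $1-(N-k)/(n-k)\ge(n-N)/n$. Summing over $k$ gives
$$P(B)\ge n^{-1}E\big[(n-N)_+\{1+(\Psi(c)-nc)_+\}\big]. \tag{3.1}$$

We have $E(n-N)_+=nP(N=n)\ge C'\sqrt n$. This proves the claim when $nc$ is below any fixed constant. When $nc$ exceeds a large enough constant, independence and the central limit theorem show that the event
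$$1\le\frac{\Psi(c)-nc}{\sqrt{nc}}\le2,\qquad\frac{N-\Psi(c)-n(1-c)}{\sqrt{n(1-c)}}\le-3$$
has probability at least $C'$. On it $n-N\ge\sqrt{n/2}$, so (3.1) yields $P(B)\ge C'\sqrt c$. $\square$

The limit $\hat h_1$ can be a much poorer approximation than $\hat h_{\Lambda_n}$. Since $P(\hat h_1(0)\le1)=0$, the next result bounds its error from below.

**Proposition 3.2.** *Let $n\ge2$, $a_n=Q(1/n)$ and $\theta_n=na_nf_0(a_n)$. Then*
$$P(h_n(0)\le1)\ge\Big(1-\frac1n\Big)^n\Big(1-\frac{n\theta_n}{n-1}\Big).$$

**Proof.** We have $h_n(0)\le1$ exactly when $X_{n:k}\ge ka_n$ for all $k$. By concavity $\Lambda_n(k)\le1+\theta_nk$, so it suffices that $nF_0(X_{n:k})>1+\theta_nk$ for all $k$. Condition on all the $F_0(X_i)$ exceeding $1/n$ and apply (B1). $\square$

**Remark 3.3.** Suppose that $n(1-F_0(c_n))$ is bounded along a subsequence. Along it, with probability bounded away from zero, $X_{n:n}\le c_n$ and hence $\hat f_n(c_n)=0$. But $R_\gamma(t)\to1$ as $t\to\infty$, by (A.4) below, so (1.3) fails.

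It also fails if the windows contain a fixed jump point of $f_0$. Almost surely $\hat f_n$ is continuous there, so $\hat f_n/f_0$ cannot be close to one on both sides of that point.

## 4. Application to Mixtures

Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function. In the model of Donoho and Jin (2004), which motivated BJPSW, the $p$-values have
$$F_0(x)=(1-\epsilon)x+\epsilon\bar\Phi(z-\mu),\qquad f_0(x)=1-\epsilon+\epsilon e^{\mu z-\mu^2/2},$$
where $z=\bar\Phi^{-1}(x)$, $0<x<1$, $0<\epsilon<1$ and $\mu>0$.

### 4.1. Fixed contamination

Condition (1.1) holds with $\gamma=1$ (BJPSW, Proposition 4.1). The density is continuous and unbounded, and $f_0(1-)=1-\epsilon>0$. So W2 holds whenever $n(1-c_n)\to\infty$. For any such $c_n\to1$, Corollary 1.3 gives
$$\Delta_n(c_n)\to_d\max\{1,1/U-1\}.$$

Convergence at zero is slow. Mills' ratio satisfies $m(z)=\bar\Phi(z)/\phi(z)=z^{-1}+O(z^{-3})$. Hence, as $x\downarrow0$,
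$$1-\frac{xf_0(x)}{F_0(x)}=\frac{\epsilon\phi(z-\mu)\{m(z-\mu)-m(z)\}}{F_0(x)}\sim\frac\mu z.$$
At $x=a_n=Q(1/n)$ we have $z\sim\sqrt{2\log n}$. By Proposition 3.2, the Kolmogorov distance between $h_n(0)$ and its limit $1/U$ is at least $(1+o(1))\mu/(e\sqrt{2\log n})$. In contrast, $\hat h_{\Lambda_n}(0)$ approximates $h_n(0)$ within $Cn^{-1/2}$ in total variation, uniformly in $\epsilon$ and $\mu$.

### 4.2. Sparse contamination

Let $\mu_n=\sqrt{2r\log n}$ with $0<r<1$, and put $z_n=\bar\Phi^{-1}(1/n)$. Choose $\epsilon_n$ so that $n\epsilon_n\bar\Phi(z_n-\mu_n)\to\kappa\in(0,\infty)$; this forces $\epsilon_n\to0$. Take $a_n=1/n$.

We have $\bar\Phi^{-1}(t/n)=z_n-(\log t+o(1))/z_n$ and $\mu_n/z_n\to\sqrt r$. Mills' ratio then gives
$$\Lambda_n(t)\to\Lambda(t)=t+\kappa t^{1-\sqrt r}.$$
By Corollary 1.4, the process $\hat f_n(\cdot/n)$ converges to $\hat h_\Lambda$ in total variation on compact intervals. Here the limiting mean function is not a power, so the limit is not covered by (1.2).

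## Appendix A: Proofs for Section 1

**Proof of Theorem 1.2(i).** The lower bound is Proposition 3.1. For the upper bound, rescale so that $a_n=1$. Put $p=F_0(K)$ and $\varepsilon=p+1/n$. We may assume $\varepsilon\le1/2$.

Both processes have the form $D(\Psi\circ F_0)$. For $h_n$, the function $\Psi$ counts $n$ uniform points; write $E$ for expectation in this model. For $\hat h_{\Lambda_n}$, it counts a Poisson process of rate $n$ on $(0,1)$; write $\tilde E$ for expectation in that one.

Let $\varphi$ be a measurable $[0,1]$-valued functional of paths on $[0,K]$, and let $\varphi_u$ be its value at $D(\Psi^u\circ F_0)$. Choose $J\ge1$ with $\varepsilon\le2^{-J}<2\varepsilon$. Then
$$\varphi_1=\varphi_{2^{-J}}+\sum_{j=0}^{J-1}\big(\varphi_{2^{-j}}-\varphi_{2^{-j-1}}\big). \tag{A.1}$$

Given $\Psi(u)=m$, the points in $(0,u]$ are independent and uniform in both models. The count $\Psi(u)$ has the binomial law $B_{n,u}$ in the first model and the Poisson law $\Pi_{nu}$ in the second. By (B3), the two expectations of $\varphi_{2^{-J}}$ therefore differ by at most $2\varepsilon$.

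Now let $u=2^{-j}$ with $j<J$, so that $p<u/2$ and $u\ge1/n$. By Lemma 2.2, $\varphi_u=\varphi_{u/2}$ whenever $\Psi^u$ has a contact point in $(p,u/2]$. The conditional mean of $\varphi_u-\varphi_{u/2}$ given $\Psi(u)=m$ is the same in both models. By Theorem 2.1(i), its absolute value is at most $C\{p/u+1/(m+1)\}^{1/2}$; for $m=0$ it is zero.

Put $\delta_m=|B_{n,u}(m)-\Pi_{nu}(m)|$. Then $\sum_m\delta_m\le2u$ by (B3). We also have
$$\frac{B_{n,u}(m)}{m+1}=\frac{B_{n+1,u}(m+1)}{(n+1)u},\qquad\frac{\Pi_{nu}(m)}{m+1}=\frac{\Pi_{nu}(m+1)}{nu},$$
and $\|B_{n+1,u}-B_{n,u}\|_1\le2u$. Consequently
$$\sum_m\frac{\delta_m}{m+1}\le\frac1{nu}\Big\|\frac n{n+1}B_{n+1,u}-\Pi_{nu}\Big\|_1\le\frac1{nu}\Big(\frac1{n+1}+4u\Big)\le\frac5n.$$
By the Cauchy–Schwarz inequality,
$$\big|(E-\tilde E)(\varphi_u-\varphi_{u/2})\big|\le C\sum_m\delta_m\Big(\frac pu+\frac1{m+1}\Big)^{1/2}\le C\sqrt{2u}\,\sqrt{2p+5/n}.$$
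Summing the geometric series in (A.1) gives $|E\varphi_1-\tilde E\varphi_1|\le C\sqrt\varepsilon$. $\square$

**Proof of Theorem 1.2(ii).** Put $\eta=\{(1+\Lambda(K))/\Lambda(T)\}^{1/2}$. We may assume $H\le1$ and $\eta\le1/4$. The triangle inequality in $L_2[0,t]$ gives $|\sqrt{\Lambda_n(t)}-\sqrt{\Lambda(t)}|\le1$ for $t\le T$. Hence
$$n\ge\Lambda_n(T)\ge\Lambda(T)/4,\qquad\Lambda_n(K)\le2(1+\Lambda(K)).$$
Part (i) now yields $d_K(h_n,\hat h_{\Lambda_n})\le C\eta$.

By Lemma 2.2 and Theorem 2.1(ii), stopping $\mathbb N\circ\Lambda_n$ at $T$ changes $\hat h_{\Lambda_n}$ on $[0,K]$ with probability at most $C\eta$. The same holds with $\Lambda$ in place of $\Lambda_n$. By (B4), the laws of the two stopped Poisson processes are within distance $H$. The triangle inequality completes the proof. $\square$

**Proof of Corollary 1.4.** By (B5), $\Lambda_n'\to\Lambda'$ almost everywhere. For fixed $T$, Scheffé's lemma gives $H^2\le\int_0^T|\Lambda_n'-\Lambda'|\to0$. Apply Theorem 1.2(ii) and then let $T\to\infty$. $\square$

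**Proof of Corollary 1.5.** Fix $L>1$ and take $K=c_n/a_n$ and $T=L(1+K)$. Then $a_nT=o(n^{-1/(\gamma+2\rho)})$. On $(0,T]$ we have $\Lambda_n'(t)=\gamma t^{\gamma-1}(1+O((a_nt)^\rho))$, so
$$H^2=O\big(n(a_nT)^{\gamma+2\rho}\big)\to0.$$
The other term in Theorem 1.2(ii) is at most $CL^{-\gamma/2}$. Let $L\to\infty$. $\square$

In the next proofs we use the representation $X_{n:k}=Q(S_k/\nu)$, where $\nu=S_{n+1}$. Thus $n\mathbb F_n=(\mathbb N\wedge n)\circ(\nu F_0)$, and $\nu/n\to1$ almost surely. If $S_m$ is a contact point of $\mathbb N$, it is also one of $\mathbb N\wedge n$ for $n\ge m$. In that case Lemma 2.2 and (B6) give
$$n\hat f_n(X_{n:k})=\min_{0\le i\le k}\ \max_{k<j\le m}\frac{j-i}{X_{n:j}-X_{n:i}},\qquad0\le k<m, \tag{A.2}$$
with $X_{n:0}=0$. The same formula, with $S_j^{1/\gamma}$ in place of $X_{n:j}$, gives $\hat h_\gamma(S_k^{1/\gamma})$. By Theorem 2.1(ii) there are almost surely arbitrarily large such $m$, and they do not depend on $n$.

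**Proof of Proposition 1.6.** We have $Z_n=\min_kX_{n:k}/k\le X_{n:1}$, which gives the lower bound in (1.4). By concavity, $nF_0(Z_n)\ge\min_knF_0(X_{n:k})/k$. The right side is uniform on $(0,1)$ by (B1), which gives the upper bound.

If $\gamma=0$, then $nF_0(X_{n:k}/k)\sim nF_0(X_{n:k})\to S_k$ almost surely for each $k$. By (A.2), the minimum defining $Z_n$ may be restricted to $k\le m$. Hence $nF_0(Z_n)\to S_1$. $\square$

The proof of Theorem 1.1 needs one more lemma. Call a positive sequence $(y_n)$ *$\varepsilon$-steady* if $0<\limsup y_n\le(1+\varepsilon)\liminf y_n<\infty$.

**Lemma A.1.** *Suppose that for all $\lambda>1$ and $\varepsilon>0$ there are $z_n>0$ such that $nF_0(z_n)$ and $nF_0(\lambda z_n)$ are both $\varepsilon$-steady. Then (1.1) holds for some $\gamma\in[0,1]$.*

**Proof.** Necessarily $z_n\to0$. For small $x$, let $n$ be the last index with $z_n\ge x$. Then $n\to\infty$ as $x\downarrow0$, and
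$$\frac{F_0(\lambda z_{n+1})}{F_0(z_n)}\le\frac{F_0(\lambda x)}{F_0(x)}\le\frac{F_0(\lambda z_n)}{F_0(z_{n+1})}.$$
So the upper and lower limits of the middle term differ by a factor of at most $(1+\varepsilon)^2$. As $\varepsilon$ is arbitrary, the limit exists, and by concavity it lies in $[1,\lambda]$. It is monotone and multiplicative in $\lambda$, so it equals $\lambda^\gamma$ with $\gamma\in[0,1]$. $\square$

**Proof of Theorem 1.1.** Assume (a) first. Then $\Lambda_n(t)\to t^\gamma$, so (i) is a case of Corollary 1.4.

*Proof of (ii), near zero.* Fix $K\ge2$ and consider those $x>0$ with $s=\nu F_0(x)\le2K$. By (B5), $X_{n:j}/a_n\to S_j^{1/\gamma}$ almost surely for each $j$. So (A.2) gives $na_n\hat f_n(X_{n:k})\to\hat h_\gamma(S_k^{1/\gamma})$ for each $k\ge0$. Both $\hat f_n(x)$ and $\hat h_\gamma(t_n(x))$ are constant on $[X_{n:k},X_{n:k+1})$, and only the indices $k\le\mathbb N(2K)$ occur. Hence $na_n\hat f_n(x)-\hat h_\gamma(t_n(x))\to0$ uniformly on this range.

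The factor $\kappa_n(s)=1/\{na_nf_0(Q(s/\nu))\}$ is nondecreasing in $s$. By (B5), it converges pointwise to $s^{1/\gamma-1}/\gamma$.

- If $\gamma<1$, this limit extends continuously by zero at the origin. The convergence is therefore uniform on $(0,2K]$.
- If $\gamma=1$, then $na_nf_0(a_n)\to1$ and $\kappa_n(2K)\to1$. So, uniformly on the range, $\kappa_n(s)=(1+o(1))f_0(a_n)/f_0(x)$ and $f_0(a_n)/f_0(x)\le1+o(1)$. Thus $\kappa_n(s)-w_n(x)\to0$ uniformly.

Since $\hat h_\gamma\le\hat h_\gamma(0)<\infty$, in both cases
$$\sup_{0<\nu F_0(x)\le2K}\Big|\frac{\hat f_n(x)}{f_0(x)}-w_n(x)R_\gamma(t_n(x))\Big|\to0\quad\text{a.s.} \tag{A.3}$$

*Proof of (ii), away from zero.* For every $\varepsilon>0$, the strong law gives a finite random $A_\varepsilon$ such that the majorant of $\mathbb N(t^\gamma)$ lies between $\mathbb N(t^\gamma)$ and $(1+\varepsilon)t^\gamma+A_\varepsilon$. The majorant is therefore asymptotic to $t^\gamma$. Applying (B5) to its rescalings gives
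$$R_\gamma(t)\to1\quad\text{a.s. as }t\to\infty. \tag{A.4}$$

Put $g=f_0\circ Q$ and $\bar u=\min(u,1-u)$. For $0<\delta<1/5$ define
$$u_\pm=u\pm\delta\bar u,\qquad\omega_n(\delta)=\sup_{0<u\le F_0(c_n)}\frac{g(u_-)}{g(u_+)}.$$
Each of W0, W1 and W2 implies
$$n(1-F_0(c_n))\to\infty,\qquad\lim_{\delta\downarrow0}\limsup_n\omega_n(\delta)=1. \tag{A.5}$$
The first statement is clear. For the second, note that $g$ is monotone and regularly varying at zero. Given $\eta>0$, there are thus $\delta_0,u_0>0$ such that $g(u_-)/g(u_+)\le1+\eta$ for $u\le u_0$ and $\delta\le\delta_0$. This settles W0. Under W1, the remaining $u$ lie in a compact interval at each point of which $g$ is positive and continuous. Under W2 the same argument applies away from $u=1$. Near $u=1$, the numbers $-\log(1-u_\pm)$ differ by $\log\{(1+\delta)/(1-\delta)\}$, and the assumed uniform continuity applies.

Let $\mathbb G_n$ be the empirical distribution function of the $F_0(X_i)$. We use a ratio bound of the type studied by Wellner (1978). Since $\mathbb G_n(v)/v$ is a reverse martingale,
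$$P\Big(\sup_{a\le v\le1}|\mathbb G_n(v)/v-1|>\delta^2\Big)\le\frac1{na\delta^4}.$$
Take $a=\delta^2K/(2n)$, use monotonicity for $v<a$, and argue symmetrically at $v=1$. For large $n$ this shows that, with probability at least $1-4/(K\delta^6)$,
$$|\mathbb G_n(v)-v|\le\delta^2(\bar v+K/n)\quad\text{for all }v\in[0,1]. \tag{A.6}$$

Assume (A.6), and let $x\le c_n$ be such that $u=F_0(x)$ satisfies $\bar u\ge K/n$. If $v_1\le u\le v_2$ and $v_2-v_1\ge\delta\bar u$, then
$$|\mathbb G_n(v_2)-\mathbb G_n(v_1)-(v_2-v_1)|\le\delta^2(4\bar u+v_2-v_1)\le5\delta(v_2-v_1).$$
Put $x_\pm=Q(u_\pm)$. By (B6), the last display and the concavity of $F_0$,
$$\hat f_n(x)\le\sup_{z>x}\frac{\mathbb F_n(z)-\mathbb F_n(x_-)}{z-x_-}\le(1+5\delta)g(u_-),$$
$$\hat f_n(x)\ge\inf_{0\le y\le x}\frac{\mathbb F_n(x_+)-\mathbb F_n(y)}{x_+-y}\ge(1-5\delta)g(u_+).$$
Since $g(u_+)\le f_0(x)\le g(u_-)$, it follows that
$$\frac{1-5\delta}{\omega_n(\delta)}\le\frac{\hat f_n(x)}{f_0(x)}\le(1+5\delta)\,\omega_n(\delta). \tag{A.7}$$

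Almost surely, for large $n$, every $x\le c_n$ with $\nu F_0(x)>2K$ has $\bar u\ge K/n$ and $w_n(x)=1$. Combine (A.3), (A.4), (A.5) and (A.7), letting $n\to\infty$, then $K\to\infty$, and then $\delta\downarrow0$. This proves (1.3).

*Proof of (iii).* The map $t_n$ sends $(0,c_n]$ onto $(0,t_n(c_n)]$, and $t_n(c_n)\to c$ almost surely. If $c$ is finite, $R_\gamma$ is almost surely continuous at $c$. For $\gamma<1$, the first assertion now follows from (1.3).

For $\gamma=1$, the function $R_1=\hat h_1$ is nonincreasing and equals $M_1(c)=\hat h_1(0)$ near zero. Moreover $w_n\le1$, and for each $t>0$ we have $w_n(a_nt)\to1$ and $t_n(a_nt)\to t$. So the supremum of $w_nR_1(t_n)$ again tends to $M_1(c)$.

It remains to consider the infimum of $\hat f_n/f_0$. If $f_0(0)=\infty$, it is zero. If $f_0(0)<\infty$, then $\gamma=1$, $w_n\to1$ uniformly, and $R_1\ge1$ by (A.4). The infimum is then at least $1-o_p(1)$. This gives the limit of $\Delta_n(c_n)$.

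*(a) implies (b) and (c).* By (i), $na_n\hat f_n(0)\to_d\hat h_\gamma(0)$. This limit is finite and at least $S_1^{-1/\gamma}$, so it is nondegenerate. For (c), apply (iii) with $c_n=Q(s/n)$.

*(b) implies (a).* Put $V_n=b_n\hat f_n(0)$, and let $\xi$ be the limit of $V_n-e_n$. With $\mu_n(v)=nF_0(b_n/(nv))$, (1.4) reads
$$1-e^{-\mu_n(v)}\le P(V_n>v)\le\mu_n(v),\qquad v>0.$$
Concavity gives $\mu_n(Lv)\ge\mu_n(v)/L$ for $L\ge1$. Hence
$$P(V_n>Lv)\ge1-\exp\{-P(V_n>v)/L\}. \tag{A.8}$$

Since $V_n>0$, tightness shows that $e_n$ is bounded below. If $e_n\to\infty$ along a subsequence, then $V_n/e_n\to_p1$ along it. This contradicts (A.8) with $v=e_n/2$ and $L=4$. So $|e_n|\le A$ for some finite $A$.

Along a subsequence, $V_n$ therefore converges in law to a translate of $\xi$, which is nonnegative and nondegenerate. By (A.8) and the portmanteau theorem, this limit is unbounded. Thus $\pi(v)=P(\xi>v)$ is positive for all $v$.

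Let $v>A$ be a continuity point of $\pi$ with $\pi(v)<1$. Then $P(V_n>v+e_n)\to\pi(v)$. By concavity, $\mu_n(v)/\mu_n(v+e_n)$ lies in $[1-A/v,1+A/v]$. So every limit point of $\mu_n(v)$ lies in
$$I(v)=\big[(1-A/v)\pi(v),\ -(1+A/v)\log(1-\pi(v))\big]\subset(0,\infty).$$
As $v\to\infty$, the endpoints of $I(v)$ tend to zero and their ratio tends to one. Lemma A.1 therefore applies with $z_n=b_n/(nv)$, where $v$ and $v/\lambda$ are large continuity points. Hence (1.1) holds with some $\gamma\in[0,1]$.

If $\gamma=0$, the sequence $\mu_n(v)$ has the same limit points for every $v$. This is impossible, because the intervals $I(v)$ have empty intersection.

*(c) implies (a).* Fix $s\in(0,1/2)$. Put $x_n=Q(s/n)$ and $A_n=\sup_{0<x\le x_n}\hat f_n(x)/f_0(x)$. Always $A_n\le\hat f_n(0)/f_0(x_n)$, with equality if $X_{n:1}>x_n$. If instead $X_{n:1}\le x_n$, letting $x\uparrow X_{n:1}$ gives
$$A_n\ge\frac1{nX_{n:1}f_0(X_{n:1}-)}\ge\frac1s\inf_{0<x\le x_n}\frac{F_0(x)}{xf_0(x-)}\ge\frac1s. \tag{A.9}$$
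For $2<b<1/s$ we therefore have the exact identity
$$\{\Delta_n(x_n)>b-1\}=\{A_n>b\}=\{Z_n<z_n(b)\},\qquad z_n(b)=\frac1{nbf_0(x_n)}.$$
By (c), $P(Z_n<z_n(b))$ converges to a limit $\pi_s(b)$ for all but countably many such $b$.

Since $x_nf_0(x_n)\le s/n$, we have $z_n(b)\ge x_n$. Bounding $F_0$ by its tangent at $x_n$ then gives $s\le nF_0(z_n(b))\le s+1/b$. By (1.4), $0<\pi_s(b)\le s+1/b<1$, and every limit point of $nF_0(z_n(b))$ lies in $[\pi_s(b),-\log(1-\pi_s(b))]$.

Given $\lambda>1$, take $s<1/(4\lambda)$ and choose $b\in(1/(2s),1/s)$ so that neither $b$ nor $b/\lambda$ is exceptional. Then $z_n(b/\lambda)=\lambda z_n(b)$, and both $\pi_s(b)$ and $\pi_s(b/\lambda)$ are at most $(1+2\lambda)s$. Since $s$ can be arbitrarily small, Lemma A.1 applies. So (1.1) holds with some $\gamma\in[0,1]$.

If $\gamma=0$, then $xf_0(x-)\le2\{F_0(x)-F_0(x/2)\}=o(F_0(x))$, and the infimum in (A.9) tends to infinity. Since $P(X_{n:1}\le x_n)\to1-e^{-s}>0$, this contradicts the tightness of $\Delta_n(x_n)$. $\square$

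**Proof of Corollary 1.3.** Apply Theorem 1.1(iii), noting that $M_1(c)=\sup_t\mathbb N(t)/t=_d1/U$ by (B1). $\square$

## Appendix B: Facts from Probability and Convex Analysis

Total variation distance means $\sup_A|P(A)-P'(A)|$.

**(B1)** For uniform order statistics and $\theta\ge0$,
$$P(U_{m:k}>\theta k/m\text{ for all }1\le k\le m)=(1-\theta)_+$$
(Daniels, 1945). Also $\sup_{t>0}\mathbb N(t)/t=_d1/U$ (Pyke, 1959).

**(B2)** $P(S_l\ge lS_k/k\text{ for all }l\le k\mid S_k)=1/k$. Indeed, almost surely exactly one cyclic shift of the increments has this property (Spitzer, 1956).

**(B3)** The Binomial$(n,u)$ and Poisson$(nu)$ laws are at total variation distance at most $u$ (Barbour and Hall, 1984).

**(B4)** Poisson processes with integrable intensities $\lambda_1,\lambda_2$ have Hellinger affinity $e^{-H^2/2}$, where $H^2=\int(\sqrt{\lambda_1}-\sqrt{\lambda_2})^2$ (Reiss, 1993, Section 3.2). Their total variation distance is thus at most $(1-e^{-H^2})^{1/2}\le H$.

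**(B5)** If concave functions converge pointwise on an open interval, their right derivatives converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5). Monotone functions that converge pointwise to a continuous limit on a compact interval converge uniformly. In particular, if (1.1) holds with $\gamma>0$ and $nF_0(a_n)\to1$, then
$$\Lambda_n(t)\to t^\gamma,\qquad na_nf_0(a_nt)\to\gamma t^{\gamma-1},\qquad Q(t/n)/a_n\to t^{1/\gamma}$$
locally uniformly on $(0,\infty)$. Also, $f_0\circ Q$ then varies regularly at zero with index $1-1/\gamma$ (Bingham, Goldie and Teugels, 1987, Sections 1.5 and 1.7).

**(B6)** For a counting function with finitely many jumps,
$$D\Psi(x)=\inf_{0\le y\le x}\ \sup_{z>x}\frac{\Psi(z)-\Psi(y)}{z-y}=\sup_{z>x}\ \inf_{0\le y\le x}\frac{\Psi(z)-\Psi(y)}{z-y}.$$
When $x$ precedes the last jump, $y$ and $z$ may be restricted to zero and the jump points. These are the min–max formulas of isotonic regression (Robertson, Wright and Dykstra, 1988, Chapter 1).
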